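# Incentivized Communication for Federated Bandits at Near-Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** When clients bear a cost for sharing data, a federated bandit system has to pay for each upload. For contextual linear bandits with $N$ clients, dimension $d$ and horizon $T$, the best known incentivized protocols reach regret $O(d\sqrt T\log T)$ with $O(N^2d\log T)$ paid uploads and $O(N^2d^3\log T)$ transmitted scalars. We show that the same regret can be reached in expectation with $O(\log^8(Nd\log T))$ uploads per client and $\widetilde O(Nd^2)$ scalars in total. Up to logarithms, this saves a factor of $Nd$ in both payment and communication. Our protocol, Lot-FedBan, buys data by a lottery that ignores the data, and explores with a nuclear-norm bonus. Its guarantees hold when arrivals and arm sets are chosen adaptively. We also prove that when clients upload at the server's request, the minimax regret with $B$ uploads is $\widetilde\Theta(d\sqrt{T(1+N/B)})$.

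## 1 Introduction

In federated bandit learning, many clients solve one bandit problem by exchanging statistics through a server. Research on the contextual linear case has sought to match the centralized regret $\widetilde O(d\sqrt T)$ with little communication (Wang et al., 2020; Li and Wang, 2022; He et al., 2022).

Wei et al. (2023) observed that self-interested clients upload only when compensated. Their protocol, Inc-FedUCB, keeps the regret at $O(d\sqrt T\log T)$ using $O(Nd\log T)$ communication rounds, in each of which it may pay all $N$ clients. Under this bound, a platform that doubles its user base must budget twice as much *per user*. Clients must also disclose their covariance matrices before any payment is agreed.

We ask how much a server really has to buy, and find that polylogarithmically many uploads per client are enough. Two obstacles arise at this budget. First, an observation typically stays unsold for a large part of the horizon. A client's covariance matrix can then be far smaller than the global one, and the usual determinant-ratio analysis fails. Second, data reach the server out of order, and the environment can adapt to noise that the server has not yet seen.

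We address the first obstacle with a randomized arm selection rule that needs no confidence radius, and the second by choosing participants at random. Table 1 compares the result with earlier bounds.

| Protocol | Arrivals | Regret | Uploads | Scalars |
|---|---|---|---|---|
| DisLinUCB (Wang et al., 2020) | round-robin | $d\sqrt T\log^2T$ | $\widetilde O(N^{1.5}d)$ | $\widetilde O(N^{1.5}d^3)$ |
| FedLinUCB (He et al., 2022) | arbitrary | $d\sqrt T\log T$ | $N^2d\log T$ | $N^2d^3\log T$ |
| Inc-FedUCB, Truth-FedBan (Wei et al., 2023; 2024) | arbitrary | $d\sqrt T\log T$ | $N^2d\log T$ | $N^2d^3\log T$ |
| **Lot-FedBan** (Theorem 4) | arbitrary | $d\sqrt T\log T$ | $N\log^8(Nd\log T)$ | $\widetilde O(Nd^2)$ |

*Table 1: Upper bounds for arbitrary time-varying arm sets. Ours hold in expectation.*

## 2 Related Work

**Federated Bandit Learning.** Very little communication suffices when arm sets are fixed or i.i.d. (Wang et al., 2020; Amani et al., 2023). For arbitrary arm sets, existing protocols use determinant triggers, and the bounds in Table 1 are the best we know of. Fan et al. (2023) use $\widetilde O(N^2d)$ exchanges for finite arm sets. Yang et al. (2026) shorten messages by sketching, but keep the factor $N^2$ and incur regret that depends on a spectral tail. For linear MDPs, Liang et al. (2026) use $O(N^2d^3+Nd^3\log T)$ scalars at constant episode length.

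The lower bounds of He et al. (2022) and Min et al. (2023) count downloads as well as uploads, so they do not determine the payment. He et al. also identified the difficulty caused by out-of-order data.

**Incentivized Federated Learning.** The closest work is Wei et al. (2023), whose model we adopt. Wei et al. (2024) make that protocol truthful and approximate the cheapest feasible participant set in each round, with the same regret and communication bounds. We drop the per-round determinant constraint that defines feasibility in both papers. Pavamana and Singh (2026) study multi-armed bandits in which players share after every pull and pay for downloads.

**Techniques.** Our arm selection rule follows the pattern of inverse gap weighting (Abe and Long, 1999) and its log-determinant version (Foster et al., 2020). We replace the log-determinant by the trace of a square root. This is the matrix form (Allen-Zhu et al., 2015) of the regularizer behind the algorithm of Audibert and Bubeck (2009). Random client sampling is standard in federated optimization (McMahan et al., 2017). Our broadcasts combine determinant doubling (Abbasi-Yadkori et al., 2011) with sending only heavy directions (Ghashami et al., 2014). The analysis uses parallel sums (Anderson and Duffin, 1969) and the classical Rademacher–Menshov dyadic decomposition.

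## 3 Preliminaries

### 3.1 Federated Bandit Learning

A server is connected to $N$ clients, who cannot talk to each other. At step $t\in[T]$, a client $i_t$ receives a compact subset $\mathcal A_t$ of the unit ball of $\mathbb R^d$. It plays $x_t\in\mathcal A_t$ and observes $y_t=\langle x_t,\theta_\star\rangle+\eta_t$, where $\|\theta_\star\|\le1$. The noise $\eta_t$ is zero-mean and $1$-sub-Gaussian given everything up to and including $x_t$.

The environment may choose $(i_t,\mathcal A_t)$ using $\theta_\star$ and the entire past, including unsold rewards. It cannot foresee the protocol's coin flips. The regret is
$$R_T=\sum_{t=1}^T r_t,\qquad r_t=\max_{x\in\mathcal A_t}\langle x-x_t,\theta_\star\rangle .$$
The communication cost $C_T$ counts the scalars sent in either direction, with a broadcast counted $N$ times.

We assume $T\ge\max\{N,d,2\}$ and write $L=\lceil\log_2T\rceil+1$ and $\Gamma=dL$. We also write $\|v\|_A^2=v^\top Av$. The symbols $O(\cdot)$ and $\lesssim$ hide only absolute constants.

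### 3.2 Incentivized Federated Bandits

Client $i$ bears a cost $D_i\ge0$ whenever it uploads new data, and $D_{\max}=\max_iD_i$. The monetary incentive cost $M_T$ is the server's total payment. We use two requirements from Wei et al. (2023).

**Definition 1 (Individual Rationality).** A mechanism is individually rational if each upload of new data by client $i$ earns an incentive of at least $D_i$.

**Definition 2 (Sufficiency).** A mechanism is sufficient if the resulting protocol has expected regret $\widetilde O(d\sqrt T)$.

Wei et al. count the value of downloaded data toward the incentive. We pay the whole cost in money, so such a credit could only lower our payment.

## 4 Methodology

We first describe the learning protocol for a general rule of choosing participants. We then show how much must be bought, and give a mechanism that buys little more.

### 4.1 A General Framework: Lot-FedBan Algorithm

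The server stores the purchased statistics $(V,b)$. Client $j$ stores its unsold statistics $(\Delta V_j,\Delta b_j)$. Everyone holds a public summary $(\bar V,\bar\theta)$.

> **Algorithm 1: Lot-FedBan**
>
> Initialize $V=\bar V=I$, $b=\bar\theta=0$, and $\Delta V_j=0$, $\Delta b_j=0$ for all $j$. For $t=1,\dots,T$:
>
> 1. **[Client $i_t$]** Set $U_t=\bar V+\Delta V_{i_t}$ and $\vartheta_t=U_t^{-1}(\bar V\bar\theta+\Delta b_{i_t})$. Play $x_t\sim\pi_t$ from Eq. (1). Add $x_tx_t^\top$ to $\Delta V_{i_t}$ and $y_tx_t$ to $\Delta b_{i_t}$.
> 2. **[Server]** Choose and pay the participants using the incentive mechanism.
> 3. **[Participants → Server]** Each participant uploads $(\Delta V_j,\Delta b_j)$ and resets both to zero. The server adds them to $(V,b)$ and sets $\hat\theta=V^{-1}b$.
> 4. **[Server → All clients]** While $\bar V^{-1/2}V\bar V^{-1/2}$ has a unit eigenvector $v$ with eigenvalue above $2$, broadcast $w=\bar V^{1/2}v$ and add $ww^\top$ to $\bar V$.
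> 5. **[Server → All clients]** If $\bar V$ changed in this step or $\|\hat\theta-\bar\theta\|_{\bar V}>1$, set $\bar\theta=\hat\theta$ and broadcast it.

For a distribution $\pi$ on $\mathcal A_t$, let $H_t(\pi)=\big(U_t^{-1/2}\,\mathbb E_{x\sim\pi}[xx^\top]\,U_t^{-1/2}\big)^{1/2}$. The active client solves the concave program
$$\pi_t\in\arg\max_\pi\ \mathbb E_{x\sim\pi}\langle x,\vartheta_t\rangle+2\operatorname{tr}H_t(\pi).\tag{1}$$
For a point mass the bonus is $2\|x\|_{U_t^{-1}}$, without the factor $\sqrt d$ of LinUCB. The bonus gains that factor only when $\pi$ explores all directions at once.

A subscript $t$ on a stored quantity denotes its value at the end of step $t$. Each update in line 4 doubles $\det\bar V$ and preserves $\bar V\preceq V$. Hence
$$\bar V_{t-1}\preceq\bar V_t\preceq V_t\preceq2\bar V_t,\qquad\|\hat\theta_t-\bar\theta_t\|_{\bar V_t}\le1.\tag{2}$$

### 4.2 The Incentive Cost of Sufficiency

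Call a protocol *request-based* if clients send messages only when the server asks. A reply from a client with new data counts as an upload. Replies may have any length, and downloads are free. The following negative result is proved in Appendix B.

**Theorem 3 (Necessary Incentives).** *Let $T\ge Nd^2$ and consider any request-based protocol.*

*(a) If it makes at most $B$ uploads in expectation on every instance, then on some instance*
$$\mathbb E R_T\ge\frac d4\sqrt{T\max\Big\{1,\frac N{2(B+1)}\Big\}}.$$

*(b) If it is individually rational and $\mathbb ER_T\le\gamma d\sqrt T$ on every instance, then its worst-case expected total incentive is at least*
$$\frac{\sum_iD_i}{32\gamma^2(1+\log N)}-D_{\max}.$$

### 4.3 Lottery-based Incentive Mechanism

Fix $\rho\in(0,T]$ and put $q=\rho/T$. **At each step, the server draws each client independently with probability $q$, and pays a drawn client $i$ the amount $D_i$ for its new data.** This mechanism is request-based and individually rational. Each client is drawn $\rho$ times on average and discloses nothing unless it is drawn.

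For intuition, consider two arms with gap $\varepsilon$. By an early step $t$ the server owns about $qt^2$ samples. It therefore resolves the gap by step $1/(\varepsilon\sqrt q)$, at a regret of $1/\sqrt q$. This is the square root of the mean waiting time. Our main theorem establishes this behavior in general.

**Theorem 4.** *Let $\Lambda=\log(2(1+\rho)N\Gamma)$. Under the lottery mechanism, the monetary incentive cost of Lot-FedBan satisfies*
$$\mathbb EM_T\le\rho\sum_{i=1}^ND_i,$$
*and $M_T\le2\rho\sum_iD_i+D_{\max}\log(1/\delta)$ with probability at least $1-\delta$. The communication cost satisfies*
$$\mathbb EC_T=O\big(Nd^2(\rho+\log T)+Nd\min\{\rho N,\ d\log^4T\}\big).$$
*The regret satisfies*
$$\mathbb ER_T=O\Big(d\sqrt T\log T\,\big(1+\Lambda^4/\sqrt\rho\big)\Big).$$
*In particular, $\rho=\min\{T,\log^8(2N\Gamma)\}$ gives*
$$\mathbb EM_T\le\log^8(2N\Gamma)\sum_iD_i,\qquad\mathbb EC_T=\widetilde O(Nd^2),\qquad\mathbb ER_T=O(d\sqrt T\log T).$$

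The proof is in Appendix C. For comparison, the leading term in the payment bound of Inc-FedUCB is $D_{\max}N^2d\log T$.

Taking $\rho=B/N$ matches Theorem 3(a) up to logarithms for every $1\le B\le NT$. By Theorem 3(b), the total incentive is optimal among sufficient request-based protocols for every cost vector, up to logarithms and an additive $\widetilde O(D_{\max})$.

The lottery does not use the costs to choose participants. If costs are private but have a known upper bound $\bar D$, the server can post the price $\bar D$. No reports are then needed, and the expected payment is at most $\rho N\bar D$.

## 5 Conclusion

Near-optimal regret in federated linear bandits requires only polylogarithmically many paid uploads per client, even in an adaptive environment. Several questions remain open. Our regret bound holds in expectation, and the exponent $8$ is unlikely to be tight. Like Inc-FedUCB, our protocol lets the server contact inactive clients. Our lower bound does not cover unsolicited messages, and we do not know whether $\widetilde O(Nd^2)$ scalars is optimal.

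## Appendix A. Technical Lemmas

For $A\succ0$ and $B\succeq0$, the parallel sum $A:B=A-A(A+B)^{-1}A$ satisfies
$$\|w\|^2_{A:B}=\min_v\ \|w-v\|_A^2+\|v\|_B^2.\tag{3}$$
It is therefore monotone in both arguments and dominated by each.

**Lemma 5 (cf. Lemma 11 of Abbasi-Yadkori et al., 2011).** *Let $Y_0\succeq I$ and $Y_t=Y_{t-1}+v_tv_t^\top$ with $\|v_t\|\le1$. Put $\lambda_t=\log(\det Y_t/\det Y_{t-1})$. Then*
$$\|v_t\|^2_{Y_t^{-1}}\le\lambda_t\le2\|v_t\|^2_{Y_t^{-1}},\qquad\|v_t\|^2_{Y_{t-1}^{-1}}\le2\lambda_t.$$
*If $Y_0=I$, then $\log\det Y_T\le\log_2\det Y_T\le\Gamma$.*

*Proof.* With $c=\|v_t\|^2_{Y_{t-1}^{-1}}\in[0,1]$, we have $\lambda_t=\log(1+c)$ and $\|v_t\|^2_{Y_t^{-1}}=c/(1+c)$. For the last claim, $Y_T\preceq(1+T)I$. ∎

**Lemma 6.** *Suppose that, in some filtration, $\zeta_t$ is a martingale difference with conditional variance at most $1$. Let the bounded vectors $v_t$ and the matrices $I\preceq Y_1\preceq Y_2\preceq\cdots$ be predictable. Then*
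$$\mathbb E\Big\|\sum_{t\le e}\zeta_tv_t\Big\|^2_{Y_e^{-1}}\le\mathbb E\sum_{t\le e}\|v_t\|^2_{Y_t^{-1}}.$$

*Proof.* Separate the last summand and expand the square. The cross term has mean zero. Use $Y_e^{-1}\preceq Y_{e-1}^{-1}$ and induct. ∎

**Lemma 7.** *Let $Y\succ0$ and $0\preceq B_j\preceq Y$, and let $\chi_j$ be independent Bernoulli$(q)$ variables. Then*
$$\mathbb E\Big(Y+\sum_j\chi_jB_j\Big)^{-1}\preceq\Big(Y+\frac q2\sum_jB_j\Big)^{-1}.$$

*Proof.* By congruence assume $Y=I$. Let $X=\sum_j\chi_jB_j$, $\bar X=\mathbb EX$ and $A=(2I+\bar X)^{-1}$. Since $B_j^2\preceq B_j$, we have $\mathbb EX^2\preceq\bar X^2+\bar X$. Expanding
$$\big((I+X)^{-1}-A\big)(X+X^2)\big((I+X)^{-1}-A\big)\succeq0$$
gives $X(I+X)^{-1}\succeq XA+AX-A(X+X^2)A$. Therefore
$$\mathbb E\,X(I+X)^{-1}\succeq2\bar XA-A(2\bar X+\bar X^2)A=\bar XA.$$
Subtract both sides from $I$. ∎

## Appendix B. Proof of Theorem 3

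We adapt the hypercube argument (Lattimore and Szepesvári, 2020, Chapter 24). Let $m\le N$ chosen clients arrive in round-robin order, so each plays at most $2T/m$ times. Suppose they make at most $B$ uploads in expectation on every instance. Set
$$n=\min\{T,\ 2T(B+1)/m\},\qquad\varepsilon^2=d/(4n).$$
Take $\mathcal A_t=\{\pm d^{-1/2}\}^d$, standard Gaussian noise, and $\theta_\star\in\{\pm\varepsilon\}^d$. Since $n\ge T/m\ge d^2$, we have $\|\theta_\star\|\le1$.

Fix a client $i$ and simulate the protocol lazily, generating the arms and rewards of any other client only when the server asks that client for a message. This preserves the law of $i$'s actions, because the other clients are silent between requests. Each upload generates at most $2T/m$ rewards, so at most $n$ rewards are generated in expectation.

Flipping one coordinate of $\theta_\star$ shifts each reward mean by $2\varepsilon/\sqrt d$. By the chain rule, the KL divergence between the two simulations is at most $2n\varepsilon^2/d=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

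For uniformly random $\theta_\star$, each coordinate of each action thus has the wrong sign with probability at least $1/4$. A wrong sign costs $2\varepsilon/\sqrt d$, so for some $\theta_\star$,
$$\mathbb ER_T\ge\frac{T\varepsilon\sqrt d}2=\frac d4\sqrt{T\max\Big\{1,\frac m{2(B+1)}\Big\}}.$$
Taking $m=N$ proves (a).

For (b), sort the costs as $D_{(1)}\ge\dots\ge D_{(N)}$, and let $M$ be the worst-case expected total incentive. If $D_{(m)}>0$, apply the display to the $m$ most expensive clients with $B=M/D_{(m)}$. This gives $D_{(m)}\le32\gamma^2(M+D_{\max})/m$. Sum over $m$. ∎

## Appendix C. Proof of Theorem 4

Extend the lottery coins beyond step $T$. Let $\tau_t\ge t$ be the first step from $t$ on at which $i_t$ is drawn. Observation $t$ is sold at step $\tau_t$, after a wait of $\delta_t=\tau_t-t$. For an integer $\omega\ge1$, define
$$Y_t(\omega)=I+\sum_{s\le t:\ i_s=i_t\text{ or }\tau_s<t+\omega}x_sx_s^\top,\qquad h_t(\omega)=\|x_t\|^2_{Y_t(\omega)^{-1}}.$$
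Note that $h_t(\omega)$ is nonincreasing in $\omega$. We begin with two lemmas about the lottery.

**Lemma 8 (Lottery Potential Bound).** *For every $\omega\ge1$:*

1. $\sum_th_t(\omega)\mathbf 1\{\delta_t<\omega\}\le\Gamma$;
2. $\mathbb E\sum_th_t(\omega)\mathbf 1\{\omega\le\delta_t<2\omega\}\le\Gamma$;
3. $\mathbb E\sum_th_t(\omega)\mathbf 1\{\delta_t\ge\omega\}\le\Gamma\min\{N,1/(q\omega)\}$.

*Proof.* Part 1 follows from Lemma 5, since $Y_t(\omega)\succeq I+\sum_{s\le t:\,\delta_s<\omega}x_sx_s^\top$.

Given the history through $x_t$, the wait $\delta_t$ depends only on the future coins of $i_t$, while $h_t(\omega)$ depends only on those of the other clients. The two are thus conditionally independent, with $\Pr(\delta_t\ge\omega)=(1-q)^\omega$. Moreover,
$$\Pr(\omega\le\delta_t<2\omega)\le\Pr(\delta_t<\omega),\qquad\Pr(\delta_t\ge\omega)\le\frac{\Pr(\delta_t<\omega)}{q\omega}.$$
With part 1, these give part 2 and the bound $\Gamma/(q\omega)$ in part 3. Applying Lemma 5 to each client separately gives $\sum_th_t(\omega)\le N\Gamma$. ∎

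Let $\zeta_t$ be any conditionally zero-mean, $1$-sub-Gaussian noise generated at step $t$ before that step's coins. Given an initial vector $S_0$, define the *sold* and *unsold* noise by
$$S_t=S_0+\sum_{s:\,\tau_s\le t}\zeta_sx_s,\qquad\sigma_{j,t}=\sum_{s\le t:\ i_s=j,\ \tau_s>t}\zeta_sx_s.$$
Put $\ell_{0,t}=\log\det V_t$, and for $j\in[N]$ put
$$a_{j,t}=\|\sigma_{j,t}\|^2_{(\bar V_t+\Delta V_{j,t})^{-1}},\qquad\ell_{j,t}=\log\det(V_t+\Delta V_{j,t}),\qquad\phi_{j,t}=\ell_{j,t}-\ell_{0,t}.$$
Each $\ell_{j,t}$ lies in $[0,\Gamma]$ and is nondecreasing in $t$. The *backlog* at step $t$ is
$$W_t=\sum_{j=1}^N(a_{j,t-1}+\phi_{j,t-1}).$$

For $0\le l<L$ let $n_l=2^{L-1-l}$, so that $T\le n_0<2T$. A *block of level $l$* is an interval $\mathcal B=(e-n_l,e]\subseteq[T]$ with $e$ a multiple of $n_l$. Write $S_{\mathcal B}=S_e-S_{e-n_l}$ and $Q_{\mathcal B}=\|S_{\mathcal B}\|^2_{V_e^{-1}}$.

**Lemma 9 (Noise Bound).** *For every level $l$, we have $\mathbb E\sum_{\mathcal B\text{ of level }l}Q_{\mathcal B}\le(l+2)\Gamma$. Moreover, $\mathbb E\sum_tW_t\lesssim\Gamma\Lambda/q$.*

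*Proof.* Reveal all lottery coins at time zero. The coins from step $t$ on are independent of the history through $\zeta_t$, so $\zeta_t$ remains a martingale difference of conditional variance at most $1$. Now $\tau_t$ is known before $\zeta_t$ is generated.

For $\mathcal B=(e-n_l,e]$, apply Lemma 6 with $v_t=x_t\mathbf 1\{\tau_t\in\mathcal B\}$ and $Y_t=I+\sum_{s\le t:\,\tau_s\le e}x_sx_s^\top$. Here $Y_e=V_e$, and $Y_t=Y_t(e-t+1)$ whenever $\tau_t\in\mathcal B$. Thus
$$\mathbb EQ_{\mathcal B}\le\mathbb E\sum_{t:\,\tau_t\in\mathcal B}h_t(e-t+1).$$

For $t\in\mathcal B$, the matrix $Y_t$ dominates $V_{e-n_l}+\sum_{s\in\mathcal B,\,s\le t}v_sv_s^\top$. By Lemma 5 these terms sum to at most $\ell_{0,e}-\ell_{0,e-n_l}$, and so to at most $\Gamma$ over the level.

For $t\notin\mathcal B$, we have $e-t+1\ge\max\{n_l,\delta_t\}$ and $\delta_t<2^ln_l$. Group these terms according to whether $\delta_t<n_l$ or $\delta_t\in[\omega,2\omega)$ for $\omega=n_l,2n_l,\dots,2^{l-1}n_l$. By Lemma 8, each of the $l+1$ groups contributes at most $\Gamma$ over the level.

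For the backlog, fix $j$ and $e$. Apply Lemma 6 with $v_t=x_t\mathbf 1\{i_t=j,\tau_t>e\}$ and $Y_t=I+\sum_{s\le t:\,i_s=j\text{ or }\tau_s\le e}x_sx_s^\top$. Since $Y_e=V_e+\Delta V_{j,e}\preceq2(\bar V_e+\Delta V_{j,e})$,
$$\mathbb Ea_{j,e}\le2\,\mathbb E\sum_{t\le e:\,i_t=j}h_t(e-t+1)\mathbf 1\{\delta_t\ge e-t+1\}.$$
The same bound holds for $\mathbb E\phi_{j,e}$. Indeed, add the unsold points of $j$ to $V_e$ one at a time. The matrix obtained after adding $x_t$ dominates $Y_t$, so Lemma 5 bounds that increment by $2h_t(e-t+1)$. Summing over $j$ and $e$, Lemma 8 gives
$$\mathbb E\sum_tW_t\le4\Gamma\sum_{\omega=1}^T\min\Big\{N,\frac1{q\omega}\Big\}\le\frac{4\Gamma}q\big(1+\log(1+\rho N)\big).\qquad∎$$

### Communication Cost

Requests and uploads take $O(\rho Nd^2)$ scalars in expectation. Each vector sent in line 4 doubles $\det\bar V$, so there are at most $\Gamma$ of them, costing $Nd\Gamma$ scalars in all. Line 5 costs $Nd$ scalars each time it fires. It fires only after a draw, hence at most $\rho N$ times in expectation. It remains to show that it also fires $O(d\log^4T)$ times in expectation.

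Take $\zeta=\eta$ and $S_0=-\theta_\star$, so that $\hat\theta_t-\theta_\star=V_t^{-1}S_t$. At most $\Gamma$ firings accompany a change of $\bar V$. Let $t'$ be any other firing, and let $t$ be the previous firing, or $0$ if there is none. Then $\bar V_{t'}=\bar V_t\preceq V_t$, so
$$1<\|\hat\theta_{t'}-\hat\theta_t\|^2_{V_t}\le2\|S_{t'}-S_t\|^2_{V_{t'}^{-1}}+2\|S_t\|^2_{V_t^{-1}-V_{t'}^{-1}}.$$

The intervals $(t,t']$ are disjoint, and each is a disjoint union of at most $2L$ blocks. The first terms therefore sum to at most $4L\sum_{\mathcal B}Q_{\mathcal B}$.

Next, $S_t$ is $S_0$ plus at most $L$ vectors $S_{\mathcal B}$ whose blocks end by step $t$. For a fixed block ending at $e$, the matrices $V_t^{-1}-V_{t'}^{-1}$ with $t\ge e$ sum to at most $V_e^{-1}$. The second terms therefore sum to at most $2(L+1)(1+\sum_{\mathcal B}Q_{\mathcal B})$.

Lemma 9 gives $\mathbb E\sum_{\mathcal B}Q_{\mathcal B}\lesssim L^2\Gamma$. The expected number of firings is thus $O(L^3\Gamma)=O(d\log^4T)$. ∎

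### Monetary Incentive Cost

The payment is at most $\sum_{i,t}D_i\chi_{i,t}$, where the $\chi_{i,t}$ are independent Bernoulli$(q)$ variables. This sum has mean $\rho\sum_iD_i$. If $D_{\max}>0$, the inequality $e^z\le1+2z$ on $[0,1]$ gives
$$\mathbb E\exp(M_T/D_{\max})\le\exp\Big(2\rho\sum_iD_i/D_{\max}\Big).$$
Markov's inequality gives the tail bound. ∎

### Regret

Let $\mathbb E_t$ condition on the history through $(i_t,\mathcal A_t)$, without future coins. Write
$$H_t=H_t(\pi_t),\qquad K_t=U_t^{-1/2}H_tU_t^{-1/2},\qquad g_t=\|x_t\|^2_{U_t^{-1}}\le1.$$
Since $\operatorname{tr}H_t^2=\mathbb E_tg_t\le1$, we have $H_t\preceq I$. By (2) and Lemma 5,
$$g_t\le2\|x_t\|^2_{(V_{t-1}+\Delta V_{i_t,t-1})^{-1}}\le4(\ell_{i_t,t}-\ell_{i_t,t-1}),\qquad\text{so}\quad\sum_tg_t\le G:=4N\Gamma.\tag{4}$$

**Lemma 10 (Instantaneous Regret Bound).** $\ \mathbb E_tr_t\le2\operatorname{tr}H_t+\frac12\|U_t(\vartheta_t-\theta_\star)\|^2_{K_t}$.

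*Proof.* Write $\tilde x=U_t^{-1/2}x$. Every $\tilde x$ with $x\in\mathcal A_t$ lies in the range of $H_t$. Otherwise, moving mass $\epsilon$ to $x$ would create a new eigenvalue of $H_t(\pi)$ of order $\sqrt\epsilon$, while losing only $O(\epsilon)$ in the rest of (1). We may therefore differentiate, and invert $H_t$, on this range.

First-order optimality in the direction of an optimal arm $x^*$ gives
$$\mathbb E_t\langle x^*-x_t,\vartheta_t\rangle+\|\tilde x^*\|^2_{H_t^{-1}}\le\operatorname{tr}H_t.$$
For every arm $x$,
$$|\langle x,\vartheta_t-\theta_\star\rangle|\le\|\tilde x\|^2_{H_t^{-1}}+\tfrac14\|U_t(\vartheta_t-\theta_\star)\|^2_{K_t}.$$
Apply this to $x^*$ and to $x_t$, and use $\mathbb E_t\|\tilde x_t\|^2_{H_t^{-1}}=\operatorname{tr}H_t$. ∎

We now reduce both terms of Lemma 10 to one quantity. For a noise sequence $\zeta$ and an initial vector $S_0$, let
$$\mathcal E_t^\zeta=\|\bar V_{t-1}V_{t-1}^{-1}S_{t-1}\|^2_{K_t}+\|\sigma_{i_t,t-1}\|^2_{K_t}.$$
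For the true noise $\eta$, with $S_0=-\theta_\star$,
$$U_t(\vartheta_t-\theta_\star)=\bar V_{t-1}(\bar\theta_{t-1}-\hat\theta_{t-1})+\bar V_{t-1}V_{t-1}^{-1}S_{t-1}+\sigma_{i_t,t-1}.$$
By (2), the first vector has $U_t^{-1}$-norm at most $1$, so its squared $K_t$-norm is at most $\operatorname{tr}H_t$. Hence $\mathbb E_tr_t\le\frac72\operatorname{tr}H_t+\frac32\mathcal E^\eta_t$.

For the analysis only, draw $\xi_0\sim\mathcal N(0,I)$ and $\xi_1,\dots,\xi_T\sim\mathcal N(0,1)$ independently of each other and of the run. Given the run, the noise $\xi$ with $S_0=\xi_0$ makes $S_{t-1}$ and $\sigma_{i_t,t-1}$ centered, with covariances $V_{t-1}$ and $\Delta V_{i_t,t-1}$. Since $\bar VV^{-1}\bar V\succeq\bar V/2$,
$$\mathbb E_\xi\mathcal E_t^\xi\ge\tfrac12\operatorname{tr}(U_tK_t)=\tfrac12\operatorname{tr}H_t.$$

From now on take $\zeta_t=(\eta_t+\xi_t)/\sqrt2$ and $S_0=(\xi_0-\theta_\star)/\sqrt2$, and include past $\xi$'s in the history. This noise is $1$-sub-Gaussian, and $\mathbb E_\xi\mathcal E_t^\zeta=\frac12(\mathcal E^\eta_t+\mathbb E_\xi\mathcal E^\xi_t)$. Therefore
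$$\mathbb ER_T\le14\,(\mathrm{REG}_{\rm sold}+\mathrm{REG}_{\rm unsold}),\tag{5}$$
where
$$\mathrm{REG}_{\rm sold}=\mathbb E\sum_t\|\bar V_{t-1}V_{t-1}^{-1}S_{t-1}\|^2_{K_t},\qquad\mathrm{REG}_{\rm unsold}=\mathbb E\sum_t\|\sigma_{i_t,t-1}\|^2_{K_t}.$$

**Sold Noise.** We first bound the regret that one fixed error vector can cause.

**Lemma 11.** *Let the vector $S$ be determined by the end of step $e$, and let $Q=\|S\|^2_{V_e^{-1}}$. Conditionally on the history through step $e$,*
$$\mathbb E\sum_{e<t\le\min\{e+n,T\}}\|\bar V_{t-1}V_{t-1}^{-1}S\|^2_{K_t}\lesssim\Big(\sqrt n+\min\{\sqrt{Gn},\ \Lambda/\sqrt q\}\Big)Q.$$

*Proof.* All sums run over the stated range of $t$.

*Step 1: separating scales.* Let $u_t=V_{t-1}^{-1}S$ and $z_t=\bar V_{t-1}U_t^{-1}x_t$. Then $\|u_t\|^2_{V_{t-1}}\le Q$ and $\|z_t\|^2_{V_{t-1}^{-1}}\le g_t$. For $\kappa>0$ put
$$F_t(\kappa)=\|U_t^{-1/2}\bar V_{t-1}u_t\|^2_{I:\kappa H_t^2},\qquad f(\kappa)=\mathbb E\sum_tF_t(\kappa).$$
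For $h\ge0$ we have $h=\frac1\pi\int_0^\infty\frac{\kappa h^2}{1+\kappa h^2}\kappa^{-3/2}d\kappa$. The quantity to be bounded is therefore $\frac1\pi\int_0^\infty f(\kappa)\kappa^{-3/2}d\kappa$.

Testing (3) with the vector $U_t^{-1/2}\bar V_{t-1}v$ shows that, for any $v$ chosen before $x_t$,
$$F_t(\kappa)\le\|u_t-v\|^2_{V_{t-1}}+\kappa\,\mathbb E_t\langle z_t,v\rangle^2.\tag{6}$$
The choices $v=0$ and $v=u_t$ give $f(\kappa)\le Q\min\{n,G\kappa\}$.

*Step 2: truncating the unsold data.* Let $P_j=\frac12\sum z_sz_s^\top$, summed over the currently unsold observations of client $j$. We claim that $P_j\preceq\bar V:\Delta V_j$ at all times. Adding $x_t$ raises the right side by $z_tz_t^\top/(1+g_t)\succeq\frac12z_tz_t^\top$. An increase of $\bar V$ can only raise it, and a sale sets both sides to zero. In particular, $P_j\preceq V$ and $P_j\preceq\Delta V_j$.

*Step 3: a family of potentials.* Let $Z_{p,t}=(V_t+p\sum_jP_{j,t})^{-1}$, and let primes denote values just before the lottery of step $t$. Fix $p\in[0,1/2]$. By the Sherman–Morrison formula,
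$$Z_{p,t-1}-Z'_{p,t}\succeq\tfrac p4Z_{p,t-1}z_tz_t^\top Z_{p,t-1}.$$
Drawing client $j$ adds $\Delta V_j'-pP_j'\succeq\frac12P_j'$ to $(Z'_{p,t})^{-1}$. Hence $Z_{p,t}\preceq Z'_{p,t}$. By Lemma 7, the mean of $Z_{p,t}$ over the coins of step $t$ is at most $Z'_{p+q/4,t}\preceq Z_{p+q/4,t-1}$. Telescoping $\|S\|^2_{Z_{p,t}}$, which starts at no more than $Q$, gives
$$\mathbb E\sum_t\frac p4\langle z_t,Z_{p,t-1}S\rangle^2\le Q,\qquad\mathbb E\sum_t\|S\|^2_{Z_{p,t-1}-Z_{p+q/4,t-1}}\le Q.$$
Summing the second inequality over the values $0,q/4,2q/4,\dots$ below $p$ gives
$$\mathbb E\sum_t\|S\|^2_{V_{t-1}^{-1}-Z_{p,t-1}}\le(1+4p/q)\,Q.$$
Now take $v=Z_{p,t-1}S$ in (6). Since $0\preceq V_{t-1}^{-1}-Z_{p,t-1}\preceq V_{t-1}^{-1}$, the first term of (6) is at most $\|S\|^2_{V_{t-1}^{-1}-Z_{p,t-1}}$. Therefore, for $p\in(0,1/2]$,
$$f(\kappa)\le(1+4p/q+4\kappa/p)\,Q.$$

*Step 4: integrating.* For $\kappa\ge1$, choose $p=\min\{1/2,\sqrt{\kappa q}\}$ to get $f(\kappa)\le9(\kappa+\sqrt{\kappa/q})Q$. For $\kappa<1$, the bound $H_t\preceq I$ gives $f(\kappa)\le2\kappa f(1)$. Thus for all $\kappa>0$,
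$$f(\kappa)\le Q\min\big\{n,\ G\kappa,\ 36(\kappa+\sqrt{\kappa/q})\big\}.$$
The first two entries bound the integral by $O(\sqrt{Gn}\,Q)$. Alternatively, split it at $1/(qG^2)$ and $1/q$. The three parts are $O(Q/\sqrt q)$, $O(Q\log G/\sqrt q)$ and $O(Q\sqrt n)$, and $\log G\lesssim\Lambda$. ∎

The binary expansion of $t-1$ writes $S_{t-1}$ as $S_0$ plus at most one $S_{\mathcal B}$ from each level. A block $(e-n_l,e]$ is used only for $e<t\le e+n_l$. Apply Minkowski's inequality across levels, then Lemma 11 to each block, and then Lemma 9. The vector $S_0$ obeys the bound for level $0$, because $\mathbb E\|S_0\|^2\le\Gamma$. We obtain
$$\sqrt{\mathrm{REG}_{\rm sold}}\lesssim\sum_{l\ge0}\sqrt{(l+2)\Gamma}\,\Big((T2^{-l})^{1/4}+q^{-1/4}\min\{(G\rho2^{-l})^{1/4},\sqrt\Lambda\}\Big).$$
The first part is a convergent series. In the second, use $\sqrt\Lambda$ for the $O(\Lambda)$ levels with $2^l\le G(1+\rho)$, and geometric decay for the rest. This gives $\sqrt{\mathrm{REG}_{\rm sold}}\lesssim\sqrt\Gamma\,(T^{1/4}+\Lambda^2q^{-1/4})$, that is,
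$$\mathrm{REG}_{\rm sold}\lesssim\Gamma\big(\sqrt T+\Lambda^4/\sqrt q\big).\tag{7}$$

**Unsold Noise.** Let $\alpha_t=a_{i_t,t-1}$ and $\mu_t=\langle x_t,U_t^{-1}\sigma_{i_t,t-1}\rangle$, so that $\mu_t^2\le\alpha_tg_t$. The inequality $w^\top H_tw\le\|w\|\,\|H_tw\|$ gives $\|\sigma_{i_t,t-1}\|^2_{K_t}\le\sqrt{\alpha_t\,\mathbb E_t\mu_t^2}$. Both $\alpha_t$ and $W_t$ are known before $x_t$ is drawn. By Cauchy–Schwarz, with $0/0=0$,
$$\mathrm{REG}_{\rm unsold}^2\le\mathbb E\sum_tW_t\ \cdot\ \mathbb E\sum_t\frac{\alpha_t\mu_t^2}{W_t}.\tag{8}$$
Lemma 9 bounds the first factor. For the second, we need to know that $a_{j,t}$ cannot grow much faster than $\ell_{j,t}$.

**Lemma 12.** *There is a random variable $\iota\ge5$ with $\mathbb E\iota^2\lesssim\Lambda^2$ such that, for all $j\in[N]$ and $0\le t\le t'\le T$,*
$$a_{j,t'}+\frac14\sum_{t<s\le t':\ i_s=j}\mu_s^2\ \le\ a_{j,t}+4(\ell_{j,t'}-\ell_{j,t})+\iota.\tag{9}$$

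*Proof.* Sales and broadcasts can only decrease $a_j$. If $i_t=j$, the Sherman–Morrison formula gives
$$a_{j,t}\le a_{j,t-1}+\frac{2\zeta_t\mu_t+\zeta_t^2g_t-\mu_t^2}{1+g_t}.$$
For $1$-sub-Gaussian $\zeta$ and $0\le\beta<1$,
$$\mathbb E\exp(c\zeta+\beta\zeta^2/2)\le(1-\beta)^{-1/2}\exp\Big(\frac{c^2}{2(1-\beta)}\Big).$$
This follows by writing $\exp(\beta\zeta^2/2)$ as the mean of $\exp(\sqrt\beta\,\zeta\nu)$ over $\nu\sim\mathcal N(0,1)$. For $c=\frac{\mu_t}{2(1+g_t)}$ and $\beta=\frac{g_t}{2(1+g_t)}$, the right side is at most $\exp\big(\frac{g_t}4+\frac{\mu_t^2}{8(1+g_t)}\big)$. As $g_t\le1$, it follows that $\exp(X_{j,t}/4)$ is a supermartingale, where
$$X_{j,t}=a_{j,t}+\sum_{s\le t:\ i_s=j}(\mu_s^2/4-g_s).$$

For $j\in[N]$ and integers $0\le k\le\Gamma$ and $0\le m\le4\Gamma$, consider the stopping time
$$t_{jkm}=\min\{t\ge0:\ \ell_{j,t}\ge k,\ a_{j,t}\le m\}.$$
Let $\iota-5$ be the largest value of $X_{j,t'}-X_{j,t_{jkm}}$ over all triples and all $t_{jkm}\le t'\le T$. Ville's inequality and a union bound give
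$$\Pr(\iota-5>y)\le N(\Gamma+1)(4\Gamma+1)\exp(-y/4).$$
Hence $\mathbb E\iota^2\lesssim\Lambda^2$.

If $a_{j,t}\le4\Gamma$, take $k=\lfloor\ell_{j,t}\rfloor$ and $m=\lceil a_{j,t}\rceil$. Then $t_{jkm}\le t$, and by (4) the left side of (9) is at most $m+4(\ell_{j,t'}-k)+\iota-5$. This implies (9). If $a_{j,t}>4\Gamma$, take $k=m=0$. The left side is then at most $4\Gamma+\iota$, which again implies (9). ∎

We now bound $\sum_t\alpha_t\mu_t^2/W_t$ on every sample path. Call step $t$ *light* if $\alpha_t<8\iota$, and *heavy* otherwise.

*Light steps.* Let $\Phi_t=\sum_j\phi_{j,t-1}\le N\Gamma$. Since $W_t\ge\alpha_t+\Phi_t$, a light step contributes at most $64\iota^2g_t/(1+\Phi_t)$.

Fix the path, and form a set $J$ by including each client independently with probability $p$. We have $\Delta V_j\preceq(\exp(\phi_j)-1)V$ and $1+\sum_j(\exp(\phi_j)-1)\le\exp(\sum_j\phi_j)$. Therefore
$$I+\sum_{s<t:\ i_s\in J}x_sx_s^\top\preceq\exp\Big(\sum_{j\in J\setminus\{i_t\}}\phi_{j,t-1}\Big)\,(V_{t-1}+\Delta V_{i_t,t-1}).$$
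Apply Lemma 5 to the steps with $i_t\in J$, use the first inequality in (4), and average over $J$ with Jensen's inequality. This gives
$$\sum_tp\exp(-p\Phi_t)\,g_t\le4\Gamma.$$
Sum over the $O(\Lambda)$ values $p=1,\frac12,\frac14,\dots$ that are at least $1/(2+2N\Gamma)$. For each $t$, one of them lies between $\frac1{2(1+\Phi_t)}$ and $\frac1{1+\Phi_t}$. Hence $\sum_tg_t/(1+\Phi_t)\lesssim\Gamma\Lambda$, and light steps contribute $O(\iota^2\Gamma\Lambda)$.

*Heavy steps.* Assign a heavy step $t$ to the class $(A,k)$, where $A$ is the power of two with $A\le\alpha_t<2A$, and $k=\lfloor\ell_{i_t,t-1}/w\rfloor$ with $w=A/16$. Then $\iota<A/4$. Starting (9) at time $0$ gives $\alpha_t\le4\Gamma+\iota$, so $A\le5\Gamma$. There are thus $O(\Lambda)$ values of $A$, and at most $21\Gamma/A$ values of $k$ for each.

Fix a class, and let $t_j^-$ and $t_j^+$ be the first and last steps of client $j$ in it. Apply (9) from $t_j^--1$ to $t_j^+-1$, and bound the last step by $\mu_t^2\le2A$. The sum of $\mu_t^2$ over $j$'s steps in the class is then at most
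$$4(2A+4w+\iota)+2A\le12A.$$

Rank the clients of the class in two ways. Let $r_j^-$ be the rank of $j$ by increasing $t^-$, and $r_j^+$ its rank by decreasing $t^+$. We claim that each step $t$ of $j$ in the class satisfies
$$W_t\ge w\min\{r_j^-,r_j^+\}.$$

- Suppose $\ell_{0,t-1}\le(k-1)w$. Every client $i$ with $t_i^-\le t$ has $\ell_{i,t-1}\ge kw$, so $\phi_{i,t-1}\ge w$. There are at least $r_j^-$ such clients.
- Suppose $\ell_{0,t-1}>(k-1)w$. Every client $i$ with $t_i^+\ge t$ has $\ell_{i,t_i^+-1}-\ell_{i,t-1}\le2w$. Then (9) gives $A\le a_{i,t-1}+8w+\iota$, so $a_{i,t-1}\ge A/4\ge w$. There are at least $r_j^+$ such clients.

This proves the claim. The class therefore contributes at most
$$\sum_j\frac{2A\cdot12A}{w\min\{r_j^-,r_j^+\}}\le768A(1+\log N).$$
Summing over classes, heavy steps contribute $O(\Gamma\Lambda^2)$.

Together the two cases give $\mathbb E\sum_t\alpha_t\mu_t^2/W_t\lesssim\Gamma\Lambda^3$. By (8) and Lemma 9, $\mathrm{REG}_{\rm unsold}\lesssim\Gamma\Lambda^2/\sqrt q$. Combining this with (5) and (7), and recalling that $q=\rho/T$, we obtain
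$$\mathbb ER_T\lesssim d\sqrt T\log T\,\big(1+\Lambda^4/\sqrt\rho\big).$$

Finally, if $\rho=\log^8(2N\Gamma)$, then $\Lambda\lesssim\log(2N\Gamma)$. If $\rho=T$, then $\Lambda\lesssim\log T$ because $N,d\le T$. In both cases $\Lambda^4\lesssim\sqrt\rho$, which gives the last statement of Theorem 4. ∎
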